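# Quality of local search for the p-median problem with random costs and few medians

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the quality of the local minima that swap descent finds on random instances of the p-median problem. The costs are independent and uniform, there are n facilities and m ≥ (p ln n)^12 customers, and p is at most a small power of n. Quality is measured by the gain over a random solution, as a fraction of the optimal gain.

From a random start and with a small stopping tolerance, the Best, Worst, Random, First and Circular pivoting rules all attain the same asymptotic fraction √((p+3)/(2p+2)), which tends to 1/√2 as p grows. No heuristic in a broad class exceeds this fraction while its number of moves is a small power of n. The class includes Lin–Kernighan search, tabu search and simulated annealing. A look-ahead pivoting rule attains a fraction tending to √2 ln 2 = 0.980…, which is optimal in a wider class of algorithms. We also show that the big valley conjecture fails for these instances.

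**Keywords:** local descent, pivoting rules, average case analysis, big valley, basin of attraction.

## 1 Introduction

An instance of the p-median problem consists of a set I of n facilities, a set J of m customers, and costs g_ij. A solution is a set S ⊂ I of size p, and its cost is

$$F(S)=\sum_{j\in J}\min_{i\in S}g_{ij}.$$

Two solutions are *Swap* neighbors if they share p−1 facilities. Local descent moves to a cheaper neighbor, chosen by a pivoting rule, for as long as one exists.

Alekseeva, Kochetov and Plyasunov [3] showed that finding a local minimum is PLS-complete. They also compared six pivoting rules on uniformly random square matrices with p = 15 and p = ⌈n/10⌉. For p = 15, four of the rules gave similar relative errors. Their average case theorems concern the number of steps under a random ranking of the solutions and do not address these errors. They ended by asking about the distribution of local optima, the basin of attraction of the global optimum, and the *big valley* conjecture [8]. This conjecture says that the local minima found by descent cluster around the global one.

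We study these questions when the g_ij are independent and uniform on [0,1] and

$$2\le p\le n^{\delta},\qquad m\ge (p\ln n)^{12},\tag{1}$$

where δ > 0 is a small constant. Asymptotically this includes square matrices with constant p, but not p = ⌈n/10⌉. Define the *gain* of a solution by

$$\gamma(S)=\frac{\mu-F(S)}{G},\qquad \mu=\frac m{p+1},\qquad G=\frac p{p+1}\sqrt{\frac{2m\ln n}{p+2}} .$$

A random solution has gain near 0, and we show that the optimum has gain near 1. The relative error of S is therefore about (1−γ(S))G/μ. It tends to zero under (1), and the gain determines its leading constant. Put

$$\rho_p=\sqrt{\frac{p+3}{2p+2}},\qquad \alpha_p=\frac{\sqrt{2(p+1)(p+2)}}{p}\sum_{k=p+2}^{2p+1}\frac1{\sqrt{k(k+1)}} .$$

The table lists the gains that we establish, up to an error that vanishes with δ. The classes of algorithms are defined in Section 2.

| Method | Gain | p = 15 | p → ∞ |
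|---|---|---|---|
| Best, Worst, Random, First, Circular, with a tolerance | ρ_p | 3/4 | 0.707 |
| Any algorithm with swap tests and budget n^δ | ≤ ρ_p | ≤ 3/4 | ≤ 0.708 |
| Any algorithm with value tests and budget n^δ | | | ≤ 0.791 |
| Any screening algorithm with budget n^δ | ≤ α_p | ≤ 0.984 | ≤ 0.981 |
| Look-ahead rule | ≥ α_p | ≥ 0.983 | ≥ 0.980 |

Thus the choice among the five classical rules does not affect the leading term of the error. The look-ahead rule divides that term by about fifteen, both for p = 15 and for large p.

The closest earlier work concerns the largest average submatrix of a Gaussian matrix.

- Bhamidi, Dey and Nobel [6] found the values of the optimum and of a typical local optimum.
- Gamarnik and Li [12] proved that one alternating local search attains 1/√2 of the optimum for submatrices of constant size, and that an incremental greedy method does better. Erba et al. [9] interpreted the first value as a freezing threshold.
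- Bhamidi, Gamarnik and Gong [7] proved that the greedy value is optimal for online algorithms, whose choices are irrevocable. An analogous threshold on trees is due to Addario-Berry and Maillard [1].

Our α_p is the counterpart of these greedy thresholds. The main new point is the lower barrier ρ_p. It holds for a whole class of adaptive algorithms, which may revoke and recombine their choices, and it holds for growing p. For the p-median problem itself, the first-order optimum and the linear relaxation under uniform costs were studied in [2]. Experimental evidence against a single valley for the traveling salesman problem is given in [14].

Section 2 defines the algorithms, and Section 3 collects probabilistic estimates. Section 4 finds the optimal value. Section 5 proves the main theorem, and Section 6 applies it to pivoting rules. Section 7 treats the big valley and basins of attraction. Section 8 lists what remains open.

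In all statements ε ∈ (0,1) is fixed, δ > 0 is fixed and sufficiently small in terms of ε, condition (1) holds, and n is large. "With high probability" (w.h.p.) means with probability 1−o(1) as n → ∞, uniformly in p, m and the algorithm. The letters c and C denote positive constants. Ties are broken by index.

## 2 Tests and budgets

Let g_i ∈ [0,1]^m be the row of facility i, and let P be its law. We apply F to sets of any size. The notation R+g means the set R together with a new facility whose row is g.

A *screening algorithm* keeps a set U of accepted facilities, initially empty, and knows their rows. It performs finitely many *tests*. A test names a facility i ∉ U and a Borel set B ⊂ [0,1]^m, and asks whether g_i ∈ B. If so, i joins U and its row is read. Each test may depend on all earlier information and on private randomness. The output is any p-subset of U.

A *value test* with *base* R ⊂ U, |R| < p, has B = {g : F(R+g) ∈ T} for a Borel set T ⊂ ℝ. It is a *swap test* if |R| = p−1. Accepting a facility unconditionally is allowed in every class.

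The algorithm has *budget* K if it accepts at most K facilities and uses at most K different bases. The number of failed tests and the amount of computation are not limited.

The usual heuristics acquire facilities by random choice or by one of three *searches*.

- **(S1)** Go through the neighbors of a solution in some order until one has cost below its prescribed threshold.
- **(S2)** For a base R, find the facility i minimizing F(R+i), possibly excluding some facilities accepted earlier.
- **(S3)** For a base R, find the facility i with the largest F(R+i) below a given threshold.

We recall the pivoting rules of [3]. *First improvement*, *Circular* and *Random improvement* take the first improving neighbor in a fixed order, in a cyclically continued order, and in a fresh random order, respectively. They use (S1). So does simulated annealing, with one search per accepted move. *Best improvement* takes the cheapest neighbor and uses (S2) for each of the p bases. Tabu search and each exchange in a Lin–Kernighan or Fiduccia–Mattheyses chain also use (S2). *Worst improvement* takes the most expensive improving neighbor and uses (S3).

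All these methods have bases of size p−1. Greedy construction and the greedy repair of a partly destroyed solution use (S2) with smaller bases. Section 6 shows how to carry out the searches by tests.

## 3 Gaussian estimates

### Covariances

Take two sets of independent uniform variables, of sizes b and b′, with k variables in common. Integrating the joint tail of their minima gives the expected product

$$\frac1{b+b'+2-k}\Big(\frac1{b+1}+\frac1{b'+1}\Big).$$

Hence the covariance of the minima is

$$w(b,b',k)=\frac{k}{(b+1)(b'+1)(b+b'+2-k)}.\tag{2}$$

Put v_r = w(p,p,r) and

$$d_r=v_r-v_{r-1}=\frac{2}{(p+1)(2p+2-r)(2p+3-r)},\qquad 1\le r\le p .$$

The sequence d_r is increasing and convex, with d_1 ≥ d_p/4. Its first differences are at most 2d_p/p, and its second differences are at most 6d_p/p². In particular, r/(4p) ≤ v_r/v_p ≤ r/p. We use the notation

$$a=\sqrt{2\ln n},\qquad u=a\sqrt{md_p},\qquad \ell=v_p/d_p .$$

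Then G = a√(mpv_p) = u√(pℓ), p/2 ≤ ℓ ≤ p, and ρ_p = √(ℓ/p). The costs of two neighbors have correlation 1−1/ℓ, so ℓ is the autocorrelation coefficient of landscape theory [4].

For |A| = r ≤ p, let μ−X(A) be the expected cost of A completed by p−r new random rows. With c_j(A) = min_{i∈A} g_ij and c_j(∅) = 1,

$$X(A)=\mu-\sum_{j}\frac{1-(1-c_j(A))^{p-r+1}}{p-r+1}.\tag{3}$$

Thus X(∅) = 0, X(S) = Gγ(S) for a solution S, and Cov(X(A),X(A′)) = mv_{|A∩A′|}. We also need

$$Y(A)=\sum_{i\in A}\big(X(A)-X(A-i)\big)-X(A).$$

For H ∈ {X,Y} and |A| < p, write ΔH_A(g) = H(A+g) − H(A). Then

$$\Delta Y_A=\sum_{i\in A}(\Delta X_A-\Delta X_{A-i}).$$

Given the rows of A, both increments are sums of m independent centered terms, one for each coordinate of g. The terms of ΔX_A are bounded by 1, and those of ΔY_A by 2p. If |R| = p−1, then ΔX_R is −F(R+g) centered.

Let Var_g and Cov_g refer to g alone, and let k = |A∩R| and b = |R|+1. From (2),

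$$\begin{aligned}
E\,\mathrm{Cov}_g(\Delta X_A,\Delta X_R)&=m\,d_{k+1},\\
E\,\mathrm{Cov}_g(\Delta Y_A,\Delta X_R)&=m\,e_{k+1},\\
E\,\mathrm{Cov}_g(\Delta X_A,-F(R+g))&=m\,\big(w(p,b,k+1)-w(p,b,k)\big),\\
E\,\mathrm{Var}_g\,F(R+g)&=\frac{2m}{(b+1)(b+2)(b+3)} .
\end{aligned}\tag{4}$$

Here e_1 = 0 and e_r = (r−1)(d_r−d_{r−1}). The three covariances are nonnegative and nondecreasing in k. Summation by parts gives e_1+…+e_p = pd_p − v_p.

Expanding the square of ΔY_A gives |A| first differences and |A|(|A|−1) second differences of d. Therefore E Var_g ΔY_A ≤ 8md_p.

Call a set V of facilities *typical* if the following two conditions hold for all A, R ⊂ V of size less than p.

- The variances and covariances in g of ΔX_A, ΔY_A and F(R+g) are within md_p/ln²n of their expectations.
- At least m/3 customers have c_j(R) ≥ 1/(2|R|+2).

### Exponential moments

Let ξ be a sum of independent centered terms bounded by ω ≤ 1. Expanding each factor gives

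$$\ln E e^{\xi}=\tfrac12(1+O(\omega))\,\mathrm{Var}\,\xi .\tag{5}$$

Under the tilted law, whose density is proportional to e^ξ, the terms remain independent. Their densities change by factors 1+O(ω), and both the mean and the variance of ξ equal (1+O(ω)) Var ξ.

In every application below, ω = O(ap^{5/2}/√m) and Var ξ = O(pa²). By (1), the error in (5) is then an additive o(1).

Let z be ΔX_A or −F(R+g) for typical rows, standardized to mean 0 and variance 1. For 0 ≤ θ ≤ 2a we have

$$P(z>\theta)\le e^{-\theta^2/2+o(1)},\qquad P(z>\theta-2)\ge e^{-\theta^2/2-O(a)} .\tag{6}$$

The first bound is Markov's inequality. The second holds because, by Chebyshev's inequality, the law tilted by e^{θz} gives probability at least 1/2 to |z−θ| < 2.

Put N = p ln²n. For typical R, the law of F(R+g) is continuous apart from an atom of mass at most (1−1/(2p))^{m/3}. We can therefore cut its range into consecutive intervals, called *cells*, each with probability between N/n and 2N/n.

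**Lemma 1.** *With probability at least 1−n^{−5p}, the following event 𝓔 holds.*

- *(E1) The set I is typical.*
- *(E2) Every solution has |γ(S)| ≤ 4.*
- *(E3) For every A of size r−1 < p, at least 2p facilities i ∉ A have ΔX_A(g_i) ≥ (1−δ)a√(md_r).*
- *(E4) For every R with |R| < p, each cell contains F(R+i) for at least one and at most 4N facilities i ∉ R.*

*Proof.* Each conditional covariance in (E1) is a sum of m independent terms bounded by 4p². By Hoeffding's inequality [13], it deviates too much with probability at most

$$2\exp\big(-cm/(p^{10}\ln^4n)\big)\le 2\exp(-cp^2\ln^8n).$$

Each customer satisfies c_j(R) ≥ 1/(2|R|+2) with probability at least 1/2, so the second condition fails with probability at most e^{−cm}. There are at most n^{2p} pairs A, R.

By (5), a given solution violates (E2) with probability at most 3n^{−16p}.

For (E3) and (E4), condition on typical rows of A or R. The counts are then binomial. By (6), the mean in (E3) is at least n^{2δ−δ²−o(1)}, which exceeds N. Chernoff's bound gives failure probability at most e^{−cN} for each of the at most 2n^{p+1} counts. ∎

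## 4 The optimal value

**Theorem 1.** *With high probability, the gain of an optimal solution is within ε of 1.*

*Proof.* By (5), a given solution has gain above 1+ε with probability at most 2n^{−p(1+ε)²}. A union bound gives the upper estimate.

For the lower estimate we use the standard method of truncated second moments. Put

$$\beta=\frac{(1-\varepsilon)G}{mv_p},\qquad M(S)=\frac{e^{\beta X(S)}}{Ee^{\beta X(S)}},$$

and for A ⊂ S let M(A) = E[M(S) | rows of A].

The variable M(A) is a product of m independent factors with mean 1. Each has the form 1+βx+O(β²), where x is one customer's centered contribution to X(A). Since mβ³ = o(1), for |A| = r we obtain

$$EM(A)^{1+\varepsilon}=\exp\big(\tfrac12\varepsilon(1+\varepsilon)m\beta^2v_r+o(1)\big)\le 2n^{\varepsilon(1-\varepsilon)r}.$$

Call S *regular* if γ(S) ≥ 1−2ε and M(A) ≤ n^{(1−ε/2)|A|} for all nonempty A ⊂ S.

Consider the law tilted by M(S). Under it, X(S) has mean (1−ε+o(1))G and variance o(G²). A given A of size r violates its condition with probability at most 2n^{−ε²r/2}, by the last display. There are at most p^r such sets. Hence S is regular with tilted probability 1−o(1).

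Let Z be the sum of M(S) over the regular solutions. We have shown that EZ = (1−o(1))$\binom np$.

Suppose that S∩S′ = A has size r. Given the rows of A, the variables M(S) and M(S′) are independent with mean M(A). So the pair contributes to EZ² at most

$$E\big[M(A)^2;\ M(A)\le n^{(1-\varepsilon/2)r}\big]\le n^{(1-\varepsilon/2)r}.$$

The fraction of pairs with intersection of size r is at most (p²/n)^r. Thus

$$EZ^2\le\binom np^2\sum_{r\ge0}(p^2n^{-\varepsilon/2})^r=(1+o(1))(EZ)^2 .$$

A regular solution therefore exists w.h.p. Replacing ε by ε/2 completes the proof. ∎

## 5 Limits of local search

Call a solution an *η-local minimum* if no swap raises its gain by more than η/p. This is the approximate local minimum of [3], expressed in units of gain. Define

$$f(q,s)=\frac{(1+s)\sqrt{s/2}}{(1+s-\min(q,s))^2},\qquad \Gamma=\int_0^1\max_{0\le s\le1}f(q,s)\,dq=0.7908\ldots$$

**Theorem 2.** *For every screening algorithm with budget n^δ, the following statements hold with probability at least 1−n^{−δp}.*

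*(a) If the algorithm uses only swap tests, then every solution contained in U has gain at most ρ_p+ε. Moreover, every δ-local minimum contained in U has gain at least ρ_p−ε.*

*(b) If it uses only value tests and p is sufficiently large in terms of ε, then every solution contained in U has gain at most Γ+ε.*

*(c) For arbitrary tests, every solution contained in U has gain at most α_p+ε.*

The idea is to list the facilities of a solution in their order of acceptance, which splits X into increments. Selection among n rows raises the tested quantity by about a standard deviations. It raises an increment only through its covariance with that quantity. The freedom to choose a subset of U afterwards costs a factor n^{O(δp)}, which is too small to matter.

Fix subsets A, R of a typical set, with |A| = r−1 < p and |R| < p. Put

$$y=\frac{\Delta H_A}{\sqrt{md_p}},\qquad z_R=\frac{E_gF(R+g)-F(R+g)}{\sigma_R},\qquad \sigma_R^2=\mathrm{Var}_gF(R+g).$$

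Then Var y ≤ 9. Let Q_{λ,θ} be the law of g tilted by exp(λy+θz_R).

**Lemma 2.** *Let 0 ≤ λ ≤ a and |θ| ≤ 2a. For every Borel set T ⊂ [θ−1,θ+1], of Lebesgue measure |T|,*

$$Q_{\lambda,\theta}(z_R\in T)\le C|T|+n^{-2},\qquad Q_{0,\theta}(z_R\in T)\ge c|T| .$$

*Proof.* Put b = |R|+1. Under Q_{λ,θ}, the coordinates of g are independent and have densities at least 1/2.

Consider a customer with c_j(R) ≥ 1/(2b). Its coordinate can be generated as follows. With probability 1/(4b), mark it and draw it uniformly from [0,1/(2b)]. Otherwise draw it from the residual law. A marked customer is served by the new facility.

Except with probability e^{−cm/b} ≤ n^{−2}, at least ν = ⌈m/(24b)⌉ coordinates are marked. Condition on this event. Write z_R = z′+z″, where z′ is the centered contribution of the first ν marked coordinates. Then z′ is independent of z″. It is a sum of ν independent identically distributed uniform variables, and its variance is Θ(1) because σ_R² = Θ(m/b³).

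The density of a standardized sum of such variables converges uniformly to the normal density [11, Section XV.5]. Hence the density of z′ is at most C everywhere and at least c on [−4,4]. The upper bound follows.

Under Q_{0,θ}, the mean square of z_R−θ is 1+o(1). The conditional mean square of z″−θ is therefore at most 1+o(1). So |z″−θ| ≤ 3 with probability at least 1/2, which gives the lower bound. ∎

We treat four cases together, each with its own numbers κ_r ≥ 0.

| H | Tests | κ_r |
|---|---|---|
| X | swap | d_r/d_p |
| Y | swap | e_r/d_p |
| X | value | given by (7) |
| X | arbitrary | √(d_r/d_p) |

In the third case, with k = min(r,b)−1,

$$\kappa_r=\max_{1\le b\le p}\big(w(p,b,k+1)-w(p,b,k)\big)\sqrt{\frac{(b+1)(b+2)(b+3)}{2d_p}} .\tag{7}$$

In the first three cases, (4) and typicality give, for every permitted base,

$$-O(a^{-4})\le \mathrm{Cov}_g(y,z_R)\le\kappa_r+O(a^{-4}).\tag{8}$$

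**Lemma 3.** *In each of the four cases, every permitted test set B and every 0 ≤ λ ≤ a satisfy*

$$\int_Be^{\lambda y}\,dP\le e^{O(a)}\Big(P(B)+\frac1n\Big)\exp(\lambda a\kappa_r+5\lambda^2).$$

*Proof.* Write Φ = exp(λaκ_r+5λ²). In the first three cases, B = {z_R ∈ T} for some T. By (5) and (8), for |θ| ≤ a,

$$Ee^{\lambda y+\theta z_R}\le 2\Phi e^{\theta^2/2}.$$

Taking θ = ±a shows that the region |z_R| > a contributes at most 4Φ/n to the integral.

Split T∩[−a,a] into O(a) disjoint pieces T_θ ⊂ [θ−1,θ+1] with |θ| ≤ a. On such a piece, θz_R = θ²+O(a). Lemma 2 gives

$$\int_{z_R\in T_\theta}e^{\lambda y}dP\le \Phi\,e^{-\theta^2/2+O(a)}\big(|T_\theta|+n^{-2}\big),\qquad P(z_R\in T_\theta)\ge e^{-\theta^2/2-O(a)}|T_\theta| .$$

Summing over the pieces proves the claim.

In the fourth case, let s² = Var y, so that s = κ_r+O(a^{−4}) ≥ 1/3. The part of B where y ≤ as contributes at most P(B)e^{λas}. The remaining part contributes at most e^{−a²}E e^{(λ+a/s)y} ≤ 2Φ/n. ∎

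**Lemma 4.** *In each of the four cases, an algorithm with budget K ≤ n^δ has the following property with probability at least 1−n^{−ε²p/20}. Every A ⊂ U of size r ≤ p satisfies*

$$H(A)\le u(\kappa_1+\dots+\kappa_r+\varepsilon p).$$

*Proof.* Fix the private randomness of the algorithm. Failed tests condition the unread rows, and we first keep this conditioning mild.

*Step 1: reading additional rows.* We maintain a set V ⊃ U of rows that have been read. A test of a facility in V is answered from its known row. The other tests are called *proper*.

For i ∉ V, let D_i be the union of the test sets that i has failed. Given the history, the unread rows are independent, and g_i has law P conditioned on avoiding D_i.

Call a proper test (i,B) *heavy* if P(D_i∪B) > 1/2. At a heavy test we read g_i and add i to V, whatever the answer is. At any other proper test, i joins V only if it passes. The algorithm is not shown the additional rows, so its run is unchanged. Every unread row now has conditional density at most 2 with respect to P.

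*Step 2: the total size of the tests.* Let q_t be the conditional probability that proper test t is passed, and let χ_t indicate that it is passed. Since E[e^{−χ_t} | past] ≤ e^{−q_t/2}, the process exp Σ_t(q_t/2−χ_t) is a supermartingale. At most K tests are passed. With Λ = 2K+40p ln n, it follows that

$$\Pr\Big(\sum_tq_t>\Lambda\Big)\le n^{-20p}.$$

Stop the process before a proper test if V is not typical, or if this test would bring Σq_t above Λ. The probability of such a stop is at most n^{−5p}+n^{−20p}. From now on we consider the stopped process.

Let B_i be the union of the sets in all proper tests of i. Test t increases the measure of this union by at most q_t. Hence

$$\sum_iP(B_i)\le\Lambda,\tag{9}$$

and there are at most 2Λ heavy tests.

*Step 3: counting subsets.* For the final set V, put

$$Z_r=\sum_{A\subset V,\ |A|=r}\exp\big(\lambda H(A)/\sqrt{md_p}\big),\qquad Z_0=1.$$

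Each r-subset is created exactly once, when its last facility i joins an (r−1)-subset A that is already in V. Its weight is the weight of A multiplied by e^{λy(g_i)}.

Consider one proper test (i,B) made when A ⊂ V. The conditional expectation of 1{i joins V}·e^{λy(g_i)} is at most

$$2\int_{B\setminus D_i}e^{\lambda y}dP\quad\text{if the test is not heavy,}\qquad 2\int e^{\lambda y}dP\le 3e^{5\lambda^2}\quad\text{if it is heavy.}$$

For a fixed A, we bound the sum of these quantities along any run. For each i, the successive sets B∖D_i are disjoint. With value tests, their union is covered by at most K permitted test sets, one for each base. Indeed, a union of test sets with a common base is again a test set with that base. With arbitrary tests, one set suffices. Each covering set lies in B_i.

The set V was typical at each of these tests, so Lemma 3 applies. Together with (9), it bounds the sum by

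$$e^{O(a)}K\Lambda\exp(\lambda a\kappa_r+5\lambda^2)\le n^{3\delta}\exp(\lambda a\kappa_r+5\lambda^2).$$

This bound is deterministic. Consequently,

$$EZ_r\le n^{3\delta}\exp(\lambda a\kappa_r+5\lambda^2)\,EZ_{r-1}.$$

Iterate this inequality, take λ = εa/10, and apply Markov's inequality. Some subset of V violates the claimed bound with probability at most

$$p\,n^{3\delta p}\exp(5\lambda^2p-\lambda\varepsilon ap)=p\,n^{3\delta p-\varepsilon^2p/10}.$$

Adding the probability of a stop proves the lemma. ∎

*Proof of Theorem 2.* It suffices to obtain errors O(ε). Recall that G = u√(pℓ) and up/√2 ≤ G ≤ up.

(a) In the first two cases the sums κ_1+…+κ_p equal ℓ and p−ℓ. By Lemma 4, every solution S ⊂ U satisfies

$$X(S)\le u(\ell+\varepsilon p),\qquad Y(S)\le u(p-\ell+\varepsilon p).$$

The first inequality gives γ(S) ≤ ρ_p+√2 ε.

Now suppose that S is a δ-local minimum and that 𝓔 holds. For each i ∈ S, (E3) provides a neighbor S′ ⊃ S−i with X(S′)−X(S−i) ≥ (1−δ)u. Since X(S) ≥ X(S′)−δu, we have X(S)−X(S−i) ≥ (1−2δ)u. Summing over i gives

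$$X(S)+Y(S)\ge(1-2\delta)pu .$$

The upper bound on Y(S) now yields X(S) ≥ u(ℓ−(ε+2δ)p), as required.

(b) Substituting (2) into (7) gives, uniformly in r as p → ∞,

$$\frac{\kappa_r}{\sqrt{p\ell}}=\frac1p\Big(\max_{0\le s\le1}f(r/p,s)+o(1)\Big).$$

The sum over r tends to Γ, and Lemma 4 applies.

To evaluate Γ, note that f increases in s for s ≤ q. For s > q, it increases exactly when s²+3qs < 1−q. Put q_0 = (√17−1)/8. For q ≥ q_0 the maximizer is s = q. For q ≤ q_0 it satisfies q = (1−s²)/(1+3s). Using s as the variable on the latter range gives

$$\Gamma=\int_{q_0}^1\frac{3s^2+2s+3}{16\sqrt2\,s^{3/2}(1+s)}\,ds+\int_{q_0}^1(1+q)\sqrt{q/2}\,dq=0.17848\ldots+0.6123\ldots$$

(c) Apply Lemma 4 and the identity Σ_r √(d_r/d_p) = α_p√(pℓ). ∎

## 6 Pivoting rules

We first carry out the searches of Section 2 by tests. Facilities already in U need no test.

Search (S1) is a sequence of swap tests with at most p bases, and it accepts at most one facility. For (S2), test all unaccepted facilities against successive cells, starting from the cheapest. Stop after the first cell that contains an admissible facility. The earlier cells contain only facilities already in U. For (S3), test the cell containing the threshold and the next cheaper cell, if there is one.

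On the event 𝓔, these procedures give the correct answers and accept at most 8N facilities each. A heuristic with t ≥ 1 searches or random choices is thus reproduced on 𝓔 by a screening algorithm with budget 9Nt. We halt the simulation if it would exceed this budget. After reducing δ, we obtain the following consequence of Theorem 2.

**Corollary.** *Suppose that a heuristic obtains rows only by random choice and by (S1)–(S3), and does so at most n^δ times. Then the conclusion of Theorem 2(b) holds for it when p is large. If all its bases have size p−1, the conclusions of Theorem 2(a) hold for every p allowed by (1).*

Descent *with tolerance η* treats a neighbor as improving only if it raises the gain by more than η/p. A *random start* is a uniformly random solution, independent of the matrix.

**Theorem 3.** *Let n^{−δ} ≤ η ≤ δ. Run descent with tolerance η from a random start, under the Best, Worst, Random, First or Circular rule. With probability at least 1−n^{−δp}, the final gain is within ε of ρ_p.*

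*Proof.* By (E2), the descent makes at most 8p/η steps. It therefore uses at most 9p²n^δ searches, and on 𝓔 it is reproduced by swap tests with budget n^{6δ}. Its output is a δ-local minimum. Apply Theorem 2(a) with 6δ in place of δ. ∎

For the most common rule and constant p, the tolerance can be removed.

**Theorem 4.** *Let p be fixed. The gain of the exact local minimum reached by Best improvement from a random start converges in probability to ρ_p.*

*Proof.* By the Corollary, it suffices to show that w.h.p. the descent stops within L = ⌈(ln n)^{2p+1}⌉ steps. We consider only the first L steps. Constants may depend on p, and δ is small in terms of p.

Put h = √(md_p)/a. Call a step *long* if it reduces F by more than h, and *short* otherwise. On 𝓔 there are at most 8G/h = O(ln n) long steps. A facility outside the start is called long or short according to the step that first opens it, if there is such a step.

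Fix a facility i outside the start. Delete its row and run the descent on the remaining instance. This *reduced run* is independent of g_i, and the true run agrees with it until i is opened. Condition on the remaining rows. Assume that they are typical and satisfy (E3) with 2p−1 in place of 2p. This assumption is implied by 𝓔.

Consider the first L solutions of the reduced run, or all of them if there are fewer. For each (p−1)-subset R of these solutions, let S_R be the first one containing R. Let t_R be the value of z_R at the facility of S_R∖R, and put h_R = h/σ_R = (1+o(1))/a.

Call R *critical* if the reduced instance has no long step from S_R. By (E3), a critical R has t_R ≥ t_*, where t_* = (1−2δ)a. Also by (E3), opening i for the first time with a base R requires z_R(g_i) ≥ t_*.

The first opening of i can use R only at S_R, because after that step the current cost is at most F(R+i). Thus, if i is short, some critical R satisfies

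$$t_R<z_R(g_i)\le t_R+h_R .$$

If t_R > 2a, this event has probability at most n^{−3} by (6). Otherwise apply Lemma 2 with λ = 0 and θ = t_R to this interval and to the next interval of length h_R. The tilt varies by a bounded factor over the two intervals, so

$$P(t_R<z_R\le t_R+h_R)\le C\,P(z_R>t_R+h_R).$$

Suppose that z_R(g_i) > t_R+h_R for a critical R, while z_{R′}(g_i) < t_* for all the other bases R′. Then i is not opened before S_R, and it is opened there by a long step. These events are disjoint for different R.

For R ≠ R′, the correlation of z_R and z_{R′} is at most d_{p−1}/d_p+o(1), which is bounded away from 1. Applying (5) to their sum gives

$$P(z_R\ge t_*,\ z_{R'}\ge t_*)\le n^{-1-c}.$$

Combining these estimates, we obtain for the conditional probabilities

$$\Pr(i\text{ is short})\le C\Pr(i\text{ is long})+O(L^2n^{-1-c}).$$

Now average over the remaining rows and sum over i. The failure of 𝓔 contributes o(1), so the expected number of facilities opened is O(ln n).

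W.h.p., then, at most ln²n facilities are ever open. They form at most (ln n)^{2p} < L solutions, and a descent never repeats a solution. ∎

### The look-ahead rule

The next rule applies the method of conditional expectations [10]. It values a new facility as if the remaining initial facilities were going to be replaced.

Let the start be S_0 = {i_1,…,i_p}, and put A_0 = ∅. At step r = 1,…,p, the *look-ahead rule* replaces i_r by the facility s_r ∉ S_0∪A_{r−1} that maximizes

$$\sum_{j\in J}\big(1-c_j(A_{r-1}+s_r)\big)^{p-r+1},$$

and sets A_r = A_{r−1}+s_r. After step p, or as soon as a prescribed swap is not improving, it continues with any pivoting rule. Each prescribed swap needs one pass over the matrix.

**Theorem 5.** *From a random start, w.h.p. all p prescribed swaps of the look-ahead rule are improving, and the resulting gain is at least α_p−ε.*

The proof uses a lemma that is needed again in Section 7.

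**Lemma 5.** *Let distinct facilities s_1,…,s_p ∉ S_0 be chosen using only the rows outside S_0. Put A_r = {s_1,…,s_r} and S_r = A_r∪{i_{r+1},…,i_p}. Then w.h.p., for every r,*

$$F(S_{r-1})-F(S_r)\ge X(A_r)-X(A_{r-1})-u/5 .$$

*Proof.* Condition on the rows outside S_0. The left side is then a sum of m independent terms in [−1,1], and its mean is X(A_r)−X(A_{r−1}).

For a fixed choice of A_{r−1} and s_r, the sum of the conditional second moments of these terms has expectation 2m(v_p−v_{p−1}) = 2md_p. By Hoeffding's inequality, as in Lemma 1, w.h.p. this sum is at most 3md_p for all choices at once.

Bernstein's inequality then bounds the probability of a downward deviation u/5 by

$$\exp\Big(-\frac{u^2/25}{6md_p+4u/15}\Big)\le n^{-1/80}.$$

Take a union bound over r. ∎

*Proof of Theorem 5.* By (3), s_r maximizes X(A_r). By (E3),

$$X(A_r)-X(A_{r-1})\ge(1-\delta)a\sqrt{md_r}>u/5 .$$

Lemma 5 shows that every prescribed swap is improving. Summing the increments gives X(A_p) ≥ (1−δ)α_pG. ∎

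The same proof works if s_r is the first facility outside S_0∪A_{r−1} that passes the test in (E3). This variant is a screening algorithm with budget 2p. Thus the constants in parts (a) and (c) of Theorem 2 are both attained. We do not claim this for part (b).

## 7 The big valley and basins of attraction

A big valley would place the local minima found by descent near the optimum. On our instances they are almost as far from it as possible.

**Theorem 6.** *Consider a screening algorithm with swap tests and budget n^δ. With high probability, every solution with gain at least 1−δ has at most εp facilities in U. This includes every optimal solution.*

*Proof.* Fix a small ζ > 0. For A ⊂ S with |A| = r, put

$$W=X(A)-\frac{v_r}{v_p}X(S).$$

This variable is uncorrelated with X(S), and its variance is at most mv_p. Apply (5) to X(S) and W with coefficients (1−ζ)G/(mv_p) and ±2√ζ G/(mv_p). Markov's inequality gives

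$$\Pr\big(\gamma(S)\ge1-\zeta,\ |W|>2\sqrt\zeta\,G\big)\le3n^{-p(1+\zeta)^2}.$$

There are at most (2n)^p pairs A, S. Hence, w.h.p., every S with γ(S) ≥ 1−ζ and every A ⊂ S satisfy

$$\Big|X(A)-\frac{v_{|A|}}{v_p}X(S)\Big|\le2\sqrt\zeta\,G .\tag{10}$$

Take A = S∩U, of size r. Lemma 4 with accuracy ζ gives

$$X(A)\le\Big(\rho_p\frac{v_r}{v_p}+\sqrt2\,\zeta\Big)G .$$

Comparing this with (10), we obtain (1−ρ_p)v_r/v_p ≤ 5√ζ. Since 1−ρ_p ≥ 0.08 and v_r/v_p ≥ r/(4p), it follows that r ≤ 250√ζ p. Choose ζ = (ε/250)² and δ ≤ ζ.

Finally, for small δ an optimal solution has gain at least 1−ζ w.h.p., by Theorem 1. So the same argument covers it. ∎

For fixed p, take ε < 1/p. Then w.h.p. none of the descents in Theorems 3 and 4 ever opens a facility of an optimal solution. This remains true over a small power of n restarts, since they can be combined into one screening algorithm. All local minima found lie at the largest possible distance from the optimum, so the big valley conjecture fails here.

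The basin of attraction of the optimum can be defined through a particular pivoting rule or through all descents. The two definitions give opposite answers.

**Theorem 7.** *(a) Fix a rule and a tolerance as in Theorem 3. With high probability over the matrix, a run from a random start reaches a gain above ρ_p+ε with probability at most n^{−δp/2}. The same bound holds for reaching an optimal solution.*

*(b) For fixed p, w.h.p. a random start is joined to an optimal solution by p improving swaps.*

*Proof.* (a) Apply Markov's inequality to the conditional probability, given the matrix, that the conclusion of Theorem 3 fails. For the optimum we may assume ε < 0.04. Theorem 1 then shows that w.h.p. the optimal gain exceeds ρ_p+ε.

(b) Let {s_1,…,s_p} be optimal among the facilities outside S_0. The start is independent of the matrix, so this solution is globally optimal with probability at least 1−p²/n. By Theorem 1 and (10), with ζ small in terms of p, w.h.p. every r satisfies

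$$X(A_r)-X(A_{r-1})\ge\frac{d_r}{v_p}(1-\zeta)G-4\sqrt\zeta\,G>\frac u5 .$$

Here we used Gd_r/v_p ≥ u/4. Lemma 5 now gives the required descent. ∎

## 8 Conclusions

For uniformly random costs under condition (1), five classical pivoting rules with a small tolerance stop at the same gain ρ_p = √(ℓ/p). Longer exchange chains, tabu lists, uphill moves and restarts do not raise this gain within n^δ searches. The look-ahead rule does raise it, and its gain α_p is optimal among screening algorithms with budget n^δ.

Several cases remain open.

- Our results do not cover p proportional to n, Euclidean instances, or runs with more than a small power of n searches.
- They do not cover the Maximal Freedom rule of [3] or neighborhoods that insert several facilities at once. Both examine unread rows jointly. The Freedom rule gave the smallest errors in the experiments of [3], and it would be interesting to know whether it exceeds ρ_p.
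- We have removed the tolerance only for Best improvement with fixed p.
- We do not know whether any polynomial algorithm exceeds √2 ln 2 when p grows.
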